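# Controlled Islanding with Arbitrary Line Costs in Polynomial Time for Fixed Genus and a Fixed Number of Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Intentional Controlled Islanding (ICI) asks for a cheapest set of lines whose removal leaves $K$ connected islands, each containing one prescribed group of coherent generators. We solve this problem exactly, for arbitrary nonnegative rational line costs, when the network is embedded in a surface of Euler genus $\gamma$ and the generator buses lie on $r$ faces. The algorithm is deterministic. On a network of size $n$, it runs in time $n^{O(K+r+\gamma)}$ times a polynomial in the encoding length of the costs. In particular, ICI on planar networks is polynomial for every fixed number of generators. The problem is NP-hard if either the genus or the number of faces is unrestricted. The algorithm rests on a formulation whose variables take values in a tree. Its relaxation is half-integral, and an optimal rounding can be found by shortest path computations. Power balance constraints are not modeled, and a minimum island size is covered only when it is constant.

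**Index Terms**—Controlled Islanding, Graph Partitioning, Cut-Uncut Problems, Planar Graphs, Half-Integral Relaxations, Polynomial Algorithms

## I. INTRODUCTION

Intentional Controlled Islanding (ICI) protects a disturbed power system by opening lines so that each group of coherent generators ends up in an island of its own. A standard model [2], reformulated by Patsakis, Rajan, Aravena and Oren [1], charges a cost for every opened line and requires every island to be connected. In [1], connectivity is imposed through a single-commodity flow, a multi-commodity flow or cut-set inequalities. The cut-set formulation greatly accelerated black start allocation, but it did not help with ICI. This leaves open whether ICI needs an exponential search at all on networks that, like transmission grids, are close to planar.

If every group has one bus, ICI is the multiway cut problem. That problem is NP-hard for three groups in general graphs, and polynomial for a fixed number of groups in planar graphs [3], [4] and on fixed surfaces [6]. In the plane, it is also polynomial when the terminals lie on a fixed number of faces [7]. In these problems, connectivity is either automatic or not required.

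With larger groups, connectivity is a real restriction, and ICI is known as a *cut-uncut* problem. Feasibility alone is NP-complete for two groups in planar graphs [8]. Polynomial algorithms for planar graphs are known for two groups when one of them is a single bus [9], [10], and for the special case of network diversion [12]. The closest earlier result is due to Bentert, Drange, Fomin, Golovach and Korhonen [11]. It is a randomized algorithm for two groups and unit costs in planar graphs, with running time $4^{r+O(\sqrt r)}n^{O(1)}$ when the terminals lie on $r$ faces. We know of no published polynomial algorithm for planar graphs with three groups, even for group sizes $2,1,1$ and unit costs. Nor do we know of one for two groups of arbitrary fixed size and costs encoded in binary.

In the dual graph, the island boundaries form a system of disjoint paths. Zhao and Xiao [13] recently showed that a fixed number of disjoint paths of minimum total length can be found in polynomial time. Their theorem does not directly apply here, because it does not control on which side of a path a generator lies.

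The main contributions are the following:

1) We solve ICI deterministically in time $n^{O(K+r+\gamma)}$, times a polynomial in the encoding length of the costs. Here $K$ is the number of islands, $\gamma$ is the Euler genus of a given embedding, and the generator buses lie on $r$ faces (Theorem 1). The number of generators on those faces is unrestricted.

2) We give a formulation with variables in a tree, in which one convex objective accounts for the switching cost, the separation of the groups and the connectivity of the islands.

3) We show that the half-integral optimum of its relaxation has only $O(K+r+\gamma)$ topological obstructions to rounding. This allows an optimal rounding to be computed for arbitrary costs.

Several ingredients have earlier sources. Guessing the branch points of the dual solution is standard for multiway cut [4], [6]. Group-valued labels and the enumeration in Proposition 2 follow Schrijver's disjoint paths algorithm [14]. Propositions 3 and 4 adapt the half-integrality and persistency results of Nemhauser and Trotter [15] and Hirai [16]. Proposition 5 is a discrete index count in the spirit of [19]. Proposition 6 adapts the dual walk method developed for stable sets on surfaces [17], [18]. We include proofs of all of these in the form needed here.

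Section II explains the difficulty and section III fixes the notation. Section IV gives the formulation, section V analyzes it, and section VI assembles the algorithm. Section VII concludes.

## II. MOTIVATION

In a planar network, the boundary between two islands is a closed curve through the faces. A parity condition determines on which side of it each generator lies, and this is the basis of [11]. With three or more islands, there are several curves. They must not touch carelessly, since two curves passing through the same face can cut the island between them in two. They must also pass on the correct side of every generator. Counting all crossings together does not ensure this. A curve can pass on the wrong side of a generator while a small extra loop around that generator corrects the count.

We record crossings in a noncommutative group. Some of its letters represent island boundaries. The others represent supply curves, which join generators of the same group and play the role of the commodities in a flow formulation. The two kinds of letters do not commute, so a boundary can never be moved across a supply curve. Once we have guessed how all the curves wind, choosing their positions is a convex problem over a tree, apart from an integrality requirement.

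## III. NOTATION

Let $(N,E)$ be a connected network with line costs $d_e\ge0$, and let $n=|N|+|E|$. The disjoint nonempty sets $N_1,\dots,N_K\subseteq N$, with $K\ge2$, contain the buses of the coherent generator groups. An *islanding* is a partition of $N$ into connected sets $S_h\supseteq N_h$. Its cost is the total cost of the lines between different islands. Up to a factor $1/2$ in the objective, this is model (12) of [1] without the minimum size requirement.

A set $C\subseteq E$ is *feasible* if each $N_h$ lies in one component of $(N,E\setminus C)$ and different groups lie in different components. Components without generators can be merged with neighbors at no extra cost. Hence it suffices to find a cheapest feasible set. We scale the costs to integers and then replace $d_e$ by $(|E|+1)d_e+1$. Thus all costs are positive integers.

The network is given with a cellular embedding in a closed surface of Euler genus $\gamma$, orientable or not [22]. The planar case is $\gamma=0$. Every face is a disc with a boundary walk, and every edge has two *sides* on these walks. We fix $r$ *cover faces* that together contain all generator buses, and put
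$$\kappa=K+r+\gamma .$$
A graph drawn on the surface inherits boundary walks. Capping them with discs embeds each of its components cellularly, and the Euler genera of these embeddings sum to at most $\gamma$.

We regard trees as metric spaces with edges of length one. We use two facts about them [20].

- If two points move at constant speeds along geodesics, their distance is a convex function of time.
- The *barycenter* of a finitely supported random point $P$ is the point minimizing the expected squared distance to $P$. For any joint distribution of $P$ and $P'$, the distance between their barycenters is at most $\mathbb E\,\mathrm{dist}(P,P')$ [20, Thm. 6.3].

## IV. FORMULATIONS

### A. Plans and the Auxiliary Graph

A *plan* consists of:

1) a set $U$ of at most $3\kappa$ faces, including the cover faces;
2) a set $X$ of at most $8\kappa$ sides of lines on the faces of $U$, with no face having exactly one;
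3) a nonempty set $N'$ of at most $9\kappa$ generator buses, called *representatives*;
4) a letter for each special edge, as described below.

The sides in $X$ divide the boundary walk of a face of $U$ into *sectors*. If the face has no side in $X$, its whole boundary is one sector.

We build a graph $G$ from the network in two steps. First, inside each face of $U$ with $k\ge2$ sides in $X$, we draw a cycle on $k$ new nodes, one per sector. We join each new node by a *spoke* to a bus of its sector. Each of the $k$ faces between consecutive spokes then contains one side from $X$ and one edge of the new cycle. Second, at each representative we draw two small loops next to each other.

The edges of the new cycles and loops are *special*, and so are the faces inside them. All other faces are *ordinary*. The ends of special edges are *marked* nodes. Let $q=O(\kappa)$ be the number of marked nodes plus the number of special faces.

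Put $\Lambda=2(\sum_e d_e+|X|)+1$, and define edge costs $c_e$ on $G$ as follows. Special edges cost $1$. Spokes cost $\Lambda$, as does any line that has a side on a cover face that is not in $X$. Every other line costs $d_e$.

### B. The Group and Its Tree

Take letters $a_{hk}$ for distinct $h,k\in\{1,\dots,K\}$, with $a_{kh}=a_{hk}^{-1}$. Let $B$ be the group $(\mathbb Z/2)^{|N'|}$, written multiplicatively, with generators $b_1,\dots,b_{|N'|}$. Let $\Gamma$ be the free product of $B$ and the free group on the $a_{hk}$ with $h<k$. Item 4 of a plan assigns a letter $b_l$ to each loop, and a letter $a_{hk}$ to each directed edge of a new cycle. The reverse direction receives the inverse letter.

Every $g\in\Gamma$ has a unique normal form
$$g=\beta_0a_1\beta_1\cdots a_m\beta_m .$$
Here the $a_s$ are $a$-letters, $\beta_s\in B$, and we never have both $\beta_s=1$ and $a_{s+1}=a_s^{-1}$.

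Let $T$ have the cosets $gB$ as vertices. For every $g\in\Gamma$ and $h<k$, it has an edge oriented from $gB$ to $ga_{hk}B$. By the normal form, $T$ is a tree [21], of degree $K(K-1)2^{|N'|}$. The group acts on $T$ by left multiplication and preserves distances and orientations. For the vertex $o=B$, we have $\mathrm{dist}(o,go)=m$. The vertices and the edge midpoints of $T$ are its *half-integral* points.

### C. Labeling Formulation

A *gain function* $\varphi$ assigns an element of $\Gamma$ to each directed edge of $G$. It satisfies $\varphi(ji)=\varphi(ij)^{-1}$, it agrees with the plan on special edges, and its product around each ordinary face is $1$.

A *labeling* $f$ maps the nodes of $G$ to points of $T$, with $f=o$ on marked nodes. It is *integral* if all labels are vertices, and *half-integral* if all labels are half-integral. The *length* of an edge is
$$\ell(ij)=\mathrm{dist}\big(f(i),\varphi(ij)f(j)\big).$$
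The *image* of a walk $i_0,i_1,\dots$ is the sequence
$$p_s=\varphi(i_0i_1)\cdots\varphi(i_{s-1}i_s)\,f(i_s).$$
Consecutive points of the image are at distance equal to the length of the corresponding edge. The image $(p^u_s)$ of the boundary of an ordinary face $u$ is closed. Its distances do not depend on where the walk starts.

The formulation minimizes, over integral labelings,
$$\Phi(f)=\sum_e c_e\,\ell(e)+\Lambda\sum_{u\text{ ordinary}}\ \sum_{s<t}\big(\mathrm{dist}(p^u_s,p^u_t)-1\big)^+ . \tag{1}$$
Its relaxation allows all labelings. We call the second sum the *penalty*. A half-integral labeling with $\Phi<\Lambda/2$ has no penalty. All its edge lengths are then at most $1$, since every edge lies on an ordinary face.

Every term of (1) has the form
$$\omega\big(\mathrm{dist}(f(i),gf(j))\big), \tag{2}$$
where $g\in\Gamma$ and $\omega$ is convex, nondecreasing, and affine on both $[0,1]$ and $[1,\infty)$. Thus $\Phi$ is convex when the labels move at constant speeds along geodesics.

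Finally, choose $g(i)\in\Gamma$ for every node, with $g=1$ on marked nodes. *Switching* replaces $\varphi(ij)$ by $g(i)^{-1}\varphi(ij)g(j)$ and $f(i)$ by $g(i)^{-1}f(i)$. It preserves integrality, all lengths and $\Phi$. Gain functions related by switching are *equivalent*.

## V. THEORETICAL RESULTS

### A. Formulation Equivalence

**Proposition 1.** *Suppose ICI is feasible, with optimal cost $d^*$. There are a plan and a gain function $\varphi^*$ such that:*

*(i) the constant labeling $f\equiv o$ has $\Phi=d^*+|X|<\Lambda/2$;*

*(ii) for every integral labeling with $\Phi\le d^*+|X|$, the lines of positive length form a feasible set of cost at most $d^*$.*

*Proof.* Let $C^*$ be the set of lines between the islands $S_1,\dots,S_K$ of an optimal islanding.

**Part 1. The plan.** Let $H$ be the subgraph of the dual graph formed by $C^*$. Its nodes have degree at least two, because a closed walk that leaves an island must return to it.

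An even subgraph of $H$ that is null-homologous modulo $2$ is dual to a cut contained in $C^*$. Such a cut is the boundary of a union of islands, so these cuts form a space of dimension $K-1$. The first homology of the surface modulo $2$ has dimension $\gamma$. Hence the cycle space of $H$ has dimension $\nu\le K-1+\gamma$. It follows that $H$ has at most $\nu$ components and that $\sum_{u\in H}(\deg_H u-2)\le2\nu$.

Let $U$ consist of the cover faces, the faces of degree at least three in $H$, and one face from each component of $H$. Let $X$ consist of all sides of $C^*$ on these faces. Then $|U|\le r+3\nu\le3\kappa$ and $|X|\le2|U|+2\nu\le8\kappa$.

Each sector lies in one island. Choose a representative from every sector of a cover face that contains a generator bus. This gives $|N'|\le r+|X|\le9\kappa$.

**Part 2. The gain function.** Draw each edge of $H$ across the middle of its line. In a face of $U$, continue it across the corresponding edge of the new cycle, and end it in the special face. In any other face of $H$, join the two pieces that enter it.

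These *boundary curves* are disjoint, and they traverse each ordinary face at most once in total. None is closed, since $U$ meets every component of $H$. Each has the same two islands on its two banks throughout. Crossing it from $S_h$ to $S_k$ reads the letter $a_{hk}$.

Next, take a spanning tree of each island and a thin disc around it that contains the loops at its representatives. The boundary circle of this disc passes each pair of loops. Break the circle there, and lead the two loose ends into the two loops. The resulting *supply curves* join the representatives of the island in a cyclic chain. Give each supply curve its own letter $b_l$.

All the curves are pairwise disjoint and have both ends in special faces. They cross each edge at most three times and each special edge once. Let $\varphi^*(ij)$ be the word read from $i$ to $j$. This also defines item 4 of the plan. Inside an ordinary face the curves are noncrossing chords, so their letters cancel around the boundary. Thus $\varphi^*$ is a gain function.

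For $f\equiv o$, the edges of $C^*$ and of the new cycles have length $1$, and all other edges have length $0$. On a face traversed by a boundary curve, the $b$-letters on each bank cancel. The image of that face therefore consists of the two ends of one edge of $T$. There is no penalty, and (i) follows.

**Part 3. Different groups are separated.** Let $f$ be as in (ii), and let $C$ be the set of lines of positive length. There is no penalty, and edges of cost $\Lambda$ have length zero. The special edges contribute exactly $|X|$ to $\Phi$, so $C$ costs at most $d^*$.

Define a homomorphism $\chi:\Gamma\to\mathbb Z^K$ by $\chi(a_{hk})=\mathbf e_k-\mathbf e_h$ and $\chi(B)=0$. It is well defined on the vertices of $T$. For $i\in S_h$, put
$$\pi(i)=\mathbf e_h+\chi(f(i)).$$
A line from $i\in S_h$ to $j\in S_k$ satisfies $\chi(\varphi^*(ij))=\mathbf e_k-\mathbf e_h$. If its length is zero, then $f(i)=\varphi^*(ij)f(j)$, and hence $\pi(i)=\pi(j)$.

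Representatives of $N_h$ have $\pi=\mathbf e_h$. Every other bus of $N_h$ is joined to one of them along a sector whose lines cost $\Lambda$. So $C$ separates the groups.

**Part 4. Each group stays connected.** Switch so that $f\equiv o$, and call the new gain function $\psi$. An edge of length zero has its gain in $B$. An edge of length one has gain $\beta a\beta'$. Subdivide it into three edges with gains $\beta$, $a$, $\beta'$, and label the new nodes $o$. Call the middle edge an *$a$-edge*. On the new cycles, $\beta=\beta'=1$.

Cut every face boundary at its $a$-edges into *pieces*. A boundary without $a$-edges is a single piece. We claim that every piece has gain $1$, except the boundaries of the special loop faces.

This is immediate for the other special faces and for ordinary faces without $a$-edges. Consider a piece with gain $\beta$ between consecutive $a$-edges, with letters $a$ and $a'$, on an ordinary face. The distance $\mathrm{dist}(o,a\beta a'o)$ is $0$ or $2$. Since there is no penalty, it is $0$. The normal form then forces $\beta=1$, which proves the claim.

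Let $Z$ be a component of the subdivided graph after the $a$-edges are deleted. Every edge of $Z$ occurs twice among the pieces in $Z$. As $B$ is abelian of exponent two, the gains of these pieces multiply to $1$. By the claim, the letters on the special loops in $Z$ multiply to $1$. Each $b_l$ occurs on exactly two loops, so $Z$ contains both or neither.

It follows that all representatives of a group lie in one component. After the deletion, the added nodes create no new connections between buses. The representatives of a group, and hence all its buses, are therefore connected in $(N,E\setminus C)$. $\square$

**Proposition 2.** *For each plan, one can list $n^{O(\kappa)}$ gain functions, with words of polynomial length, in time $n^{O(\kappa)}$. For the plan of Proposition 1, the list contains a gain function equivalent to $\varphi^*$.*

*Proof.* The ordinary faces form a connected subgraph of the dual of $G$. Choose a spanning tree of this subgraph and delete the corresponding edges from $G$. The remaining graph $Y$ is connected. Its faces are the special faces and one disc $\Delta$.

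Repeatedly delete unmarked leaves of $Y$. Divide the rest into *segments* at the marked nodes and the nodes of degree at least three. By Euler's formula, there are $O(q+\gamma)=O(\kappa)$ segments. Each special edge is a segment with one side on $\Delta$. Every other segment has two sides on $\Delta$.

The curves of Proposition 1 meet $\Delta$ in noncrossing chords. If some chord has both ends on the same side of a segment, then some such chord has adjacent ends. Push that chord across the segment. The curves stay disjoint and keep their ends, and the word on the segment loses two adjacent inverse letters. Repeat until no such chord remains.

Traverse the boundary of $\Delta$, starting at the end of a segment. Write an opening bracket at the first end of each chord and a closing bracket at the second. On each side, all closing brackets now precede all opening brackets. The chords are therefore determined by two integers per side, each $O(n)$.

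Enumerate these $n^{O(\kappa)}$ possibilities. For each, trace the curves from the special edges, where the plan specifies their letters and banks. This gives the word on every segment. Discard inconsistent cases.

Put the word of each segment on its first edge, and put $1$ on all other edges of $Y$. The conditions on the ordinary faces determine the remaining gains, from the leaves of the dual tree to its root. Discard the case if the condition at the root fails. Each such gain is a product of gains along part of the boundary walk of $Y$, so its word has polynomial length.

In the correct case, the resulting $\varphi$ has the same product as $\varphi^*$ along every segment. Switching at the interior nodes of segments and at the deleted leaves makes the two agree on $Y$. The face conditions then make them agree everywhere. $\square$

### B. Formulation Strength

For the rest of this section, fix any plan and any listed gain function.

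**Proposition 3.** *In time $2^{O(\kappa)}(n\log\Lambda)^{O(1)}$, one can either conclude that every labeling has $\Phi\ge\Lambda/2$, or find a half-integral labeling $f^\circ$ that minimizes $\Phi$ over all labelings and has $\Phi(f^\circ)<\Lambda/2$.*

*Proof.* **Part 1. Half-integrality.** For $\theta\in(0,\frac12)$, place a *threshold* on each half-edge of $T$, at distance $\theta$ from its vertex. Each component of $T$ minus the thresholds contains exactly one half-integral point. Let $[p]_\theta$ be that point for the component containing $p$. This map commutes with $\Gamma$. We ignore the finitely many $\theta$ for which a label is a threshold.

The distance between $[p]_\theta$ and $[p']_\theta$ is half the number of thresholds between $p$ and $p'$. For uniform $\theta$, its mean is $\mathrm{dist}(p,p')$. Along a geodesic, the thresholds form two arithmetic progressions of difference one. Thus a distance at most $1$ stays at most $1$, and a distance at least $1$ stays at least $1$. Since $\omega$ is affine on each of these ranges,
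$$\mathbb E_\theta\,\Phi([f]_\theta)=\Phi(f). \tag{3}$$
Only $O(n)$ different labelings $[f]_\theta$ occur. So we can turn any labeling into a half-integral one that is no worse.

**Part 2. A bounded domain.** Put $R=\sum_e\big(1+\mathrm{dist}(o,\varphi(e)o)\big)$. A half-integral labeling with $\Phi<\Lambda/2$ has edge lengths at most $1$. Following paths from a marked node shows that its labels lie in the ball of radius $R$ around $o$.

By (3), it suffices to minimize over this ball. The minimum $\Phi_{\min}$ there is attained by a half-integral labeling.

**Part 3. Descent.** Start with $f\equiv o$. For an unmarked node $i$, let $D_i$ consist of the half-integral points of the ball within distance $\frac12$ of $f(i)$. For a marked node, let $D_i=\{o\}$.

Form a linear program with a probability distribution on each $D_i$. For each term (2), add a distribution on $D_i\times D_j$ with those marginals. Minimize the sum of the expected terms. The optimum is at most the minimum of $\Phi$ over $\prod_iD_i$.

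Replace each node distribution by its barycenter. The barycenter inequality and Jensen's inequality show that the resulting labeling costs at most the optimum of the linear program. Each barycenter is rational and is found by minimizing a quadratic on each leg of a star. Apply Part 1 to obtain the next half-integral labeling $f^+$.

To bound the progress, move $f$ a fraction $1/(4R)$ of the way toward a minimizer. No label moves more than $\frac12$, so every threshold rounding of the result lies in $\prod_iD_i$. Convexity and (3) give
$$\Phi(f^+)-\Phi_{\min}\le\Big(1-\frac1{4R}\Big)\big(\Phi(f)-\Phi_{\min}\big).$$
All these values of $\Phi$ are multiples of $\frac12$, and the initial value is at most $\Lambda n^{O(1)}$. The minimum is reached after $O(R\log(n\Lambda))$ iterations. $\square$

A *rounding* of $f^\circ$ keeps every vertex label and moves every midpoint label to one end of its edge.

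**Proposition 4.** *Some rounding of $f^\circ$ minimizes $\Phi$ over all integral labelings.*

*Proof.* Let $f$ be integral. Let $f'$ be the rounding that moves each midpoint label toward $f(i)$. We show that $\Phi(f')\le\Phi(f)$.

Let each label leave $f^\circ(i)$ in the direction of $f(i)$ at speed $s_i\ge0$, with $s_i=0$ if the two coincide. Let $D(s)$ be the initial rate of change of $\Phi$. Optimality of $f^\circ$ gives $D\ge0$.

The distance in a term (2) changes at rate $\pm s_i\pm s_j$ or $|s_i-s_j|$, and which expression applies does not depend on the speeds. The contribution of the term to $D$ is therefore linear on each of the cones $s_i\le s_j$ and $s_i\ge s_j$. Consequently,
$$D(s)=\int_0^\infty D\big(\mathbf 1_{\{i:\,s_i>\tau\}}\big)\,d\tau .$$

Take $s_i=\mathrm{dist}(f^\circ(i),f(i))$. Let $V_1$ be the set of nodes with midpoint labels, and let $V_2$ be the set of other nodes with $s_i>0$. All nodes in $V_1\cup V_2$ have $s_i\ge\frac12$. By convexity,
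$$\Phi(f)-\Phi(f^\circ)\ge D(s)\ge\tfrac12D(\mathbf 1_{V_1\cup V_2}).$$

A term with one midpoint label and one vertex label has distance in $\mathbb Z+\frac12$, where $\omega$ is differentiable. Its contribution to $D$ is linear. Hence
$$D(\mathbf 1_{V_1\cup V_2})=D(\mathbf 1_{V_1})+D(\mathbf 1_{V_2})\ge D(\mathbf 1_{V_1}).$$

Finally, move the labels of $V_1$ at unit speed for time $\frac12$. Each distance changes affinely and stays between two consecutive integers. Therefore $\frac12D(\mathbf 1_{V_1})=\Phi(f')-\Phi(f^\circ)$. $\square$

### C. Optimal Rounding

The two-way choices in a rounding interact through the penalty. We first show that the pattern of these interactions is regular outside a few places. Assume that $f^\circ$ is not integral, since otherwise there is nothing to do.

Subdivide every edge $ij$ of length one into two edges with gains $1$ and $\varphi(ij)$. Label the new node with the point halfway between $f^\circ(i)$ and $\varphi(ij)f^\circ(j)$. Every edge now has length $0$ or $\frac12$. We use the following terms.

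- A *slope* is an edge of length $\frac12$. It joins a node with a vertex label to a node with a midpoint label.
- A *plateau* is a component of the graph formed by all nodes and the edges of length zero. A face without slopes is *flat*.
- Thickening a plateau $Z$ and adding its flat faces gives a connected surface with nonempty boundary. Its boundary circles are the *rims* of $Z$. Its Euler characteristic $\chi_Z$ is at most $1$, with equality only for a disc.
- A *corner* consists of two consecutive slopes on a face boundary, together with the walk between them. It lies along one rim. It is a *turn* if its image returns to its starting point, and it is *straight* otherwise.

**Proposition 5.** *At most $2(q+\gamma)$ rims have an odd number of straight corners. The ordinary faces with at least three turns have at most $6(q+\gamma)$ turns in total.*

*Proof.* Let $s_Z$ count the straight corners at a plateau $Z$. Let $t_u$ count the turns of a non-flat face $u$. There are twice as many corners as slopes, so Euler's formula gives
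$$\sum_Z(2\chi_Z-s_Z)+\sum_{u\text{ non-flat}}(2-t_u)=4-2\gamma. \tag{4}$$
Call a summand *exceptional* if it belongs to a special face or to a plateau with a marked node. There are at most $q$ exceptional summands, and each is at most $2$. We show that all other summands are nonpositive.

The image of a non-flat ordinary face is a nonconstant closed walk in a tree. It turns at least twice.

For plateaus, only a disc $Z$ without marked nodes needs an argument. Its flat faces are ordinary, so every closed walk in $Z$ has gain $1$. After switching, all edges of $Z$ have gain $1$ and all its nodes have the same label $p$. Each slope at $Z$ leads to a half-integral point adjacent to $p$. The number $s_Z$ counts the changes of this point around the single rim, so $s_Z\ne1$.

Suppose $s_Z=0$. Then all slopes lead to the same point $p'$. Relabel $Z$ with $p'$. Its slopes shrink to length zero, and no other length changes. Flat faces stay flat. In any other ordinary face, each moved point of the image is replaced by a point already in that image, so no penalty arises. Restricting to the nodes of $G$ gives a labeling with smaller $\Phi$, since all costs are positive. This contradicts optimality. Hence $s_Z\ge2$.

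Define the *deficit* of a summand as its negative, plus $2$ if it is exceptional. Deficits are nonnegative, and by (4) they sum to at most $2(q+\gamma)$.

A non-exceptional disc with an odd rim has $s_Z\ge3$, and thus deficit at least $1$. A plateau that is exceptional or is not a disc has deficit at least $s_Z$. This proves the first assertion. The second follows from $t_u\le3(t_u-2)$ for $t_u\ge3$. $\square$

The next proposition concerns a graph whose edges have signs $\sigma_e=\pm1$. A face is *odd* if the signs on its boundary walk multiply to $-1$, and *even* otherwise. We fix a direction $e=ij$ for each edge and, for node values $x$, write
$$y_e=\tfrac12(x_i-\sigma_ex_j). \tag{5}$$

**Proposition 6.** *Let a connected signed graph with $m$ edges be cellularly embedded with Euler genus $\gamma'$ and $q'$ odd faces. Let $w_e^+,w_e^-\in[0,\infty]$. The function*
$$\sum_e\big(w_e^+\max(y_e,0)+w_e^-\max(-y_e,0)\big) \tag{6}$$
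*can be minimized over node values $x_i\in\{-1,1\}$ with $(m+2)^{O(\gamma'+q'+1)}$ arithmetic operations. Here $\infty\cdot0=0$.*

*Proof.* Fix a spanning tree, and try both values $\pm1$ at its root. Any $y$ then determines $x$ through (5) on the tree edges. If $y$ is integral, all $x_i$ are odd integers.

On the other edges, (5) becomes a system of independent affine equations in $y$. Their coefficients are integers of absolute value at most $2$. If there are $F$ faces, there are $F-1+\gamma'$ equations.

Telescoping (5) around an even face gives an implied equation $\sum\pm y_e=0$. Write these equations as $Ay=0$. Every column of $A$ has $\ell_1$-norm at most $2$.

Consider a linear dependence among the rows of $A$, and give the odd faces multiplier zero. The multipliers of adjacent faces agree up to sign. The dual graph is connected, so the space of dependences has dimension at most one. Thus $A$ has rank at least $F-q'-1$. Gaussian elimination finds at most $\gamma'+q'$ of the original equations, say $A'y=b$, that together with $Ay=0$ are equivalent to the whole system.

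Build a directed graph whose states are the pairs of integer vectors $(v,v')$ with $\|v\|_1\le2$ and $\|v'\|_\infty\le2m$. A step adds $\pm$ the column of $(A,A')$ for an edge $e$, at cost $w_e^\pm$. There are $(m+2)^{O(\gamma'+q'+1)}$ states. Compute a shortest path from $(0,0)$ to $(0,b)$.

Any such path sums to an integral solution $y$ whose cost (6) is at most that of the path. Replace the corresponding odd integers $x_i$ by their signs. Each $y_e$ becomes zero or keeps its sign, and its absolute value does not grow. So we obtain a $\pm1$ solution that is no more expensive.

Conversely, a $\pm1$ solution has $y\in\{0,\pm1\}^m$ and $Ay=0$. Order its signed columns greedily. If the partial sum $v$ is zero, take any unused column. Otherwise, take an unused column whose sign is opposite to that of $v$ in some nonzero coordinate of $v$. Such a column exists because the total is zero, and adding it does not increase $\|v\|_1$. Hence $\|v\|_1\le2$ throughout, and clearly $\|v'\|_\infty\le2m$. This gives a path of cost exactly (6). $\square$

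**Proposition 7.** *A cheapest rounding of $f^\circ$ without penalty can be found, or shown not to exist, in time $n^{O(\kappa)}(\log\Lambda)^{O(1)}$.*

*Proof.* **Part 1. The rounding problem.** Give each node with a midpoint label a variable $x_i\in[-1,1]$. It moves the label by $x_i/2$ along the orientation of its edge in $T$. Roundings correspond to $x_i=\pm1$. Variables of subdivision nodes have no cost and no constraints.

An edge of length zero between midpoint labels gets length $|x_i-x_j|/2$. All other edge lengths in $G$ are affine in $x$.

The image of an ordinary face has diameter at most one. Either it lies in one closed edge of $T$, or it is a *star*: a vertex $p$ together with the midpoints of at least two edges at $p$. We call these edges the *legs*. In the first case, no penalty can arise.

In the second case, consider a position $s$ on the boundary walk that has a midpoint label. Write $x_s$ for the variable of its node. Put $\varepsilon_s=1$ if its leg is oriented away from $p$, and $\varepsilon_s=-1$ otherwise. There is no penalty exactly when
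$$\varepsilon_sx_s+\varepsilon_tx_t\le0\quad\text{for all positions }s,t\text{ on different legs.} \tag{7}$$

**Part 2. A signed graph.** We draw a signed graph $Q$ on the surface. Start with the nodes that have midpoint labels and the edges of length zero between them. Give these edges sign $+1$.

Give each slope the sign $\varepsilon=1$ if its edge in $T$ is oriented away from its vertex end, and $\varepsilon=-1$ otherwise. For each corner at a plateau with vertex labels, join the two midpoint ends by an edge drawn along that corner. If its slopes have signs $\varepsilon,\varepsilon'$, give the edge sign $\varepsilon\varepsilon'$ for a turn and $-\varepsilon\varepsilon'$ for a straight corner. These edges carry no cost and no constraint.

The boundary walks of $Q$ are now of two kinds.

The first kind follows a rim of a plateau with vertex labels. Every slope sign occurs twice on it. It is therefore odd exactly when the rim has an odd number of straight corners.

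The second kind lies inside a face $u$ of $G$. Suppose $u$ is ordinary and its image lies in one edge or has two legs. Orient a path of $T$ containing the image. Put $\eta_s=\pm1$ according to whether this orientation agrees with that of $T$ at position $s$. The edge between consecutive positions $s,t$ has sign $\eta_s\eta_t$, so the walk is even.

A star with at least three legs has at least three turns. By Proposition 5, $Q$ therefore has $O(\kappa)$ odd boundary walks.

**Part 3. The constraints.** An inequality $\pm x_i\pm x_j\le0$ is a sign restriction on (5) for a suitably signed edge. We express (7) by adding such edges.

For a star with two legs, (7) says that every $\eta_tx_t$ on one leg is at most every $\eta_sx_s$ on the other. Add a node $z$ inside the face and impose
$$\eta_tx_t\le z\le\eta_sx_s .$$
The new edges have signs $\eta_s$ and $\eta_t$, and they divide the face of $Q$ into even triangles.

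For a star with $k\ge3$ legs, number the legs $1,\dots,k$. Divide the midpoint positions into *runs* of consecutive positions on the boundary of the subdivided face. Each run $\lambda$ lies on one leg $j(\lambda)$ and forms a turn. Add a node $z_\lambda$ beside the run, and impose $\varepsilon_sx_s\le z_\lambda$ for all its positions. These edges create even triangles and leave one other boundary walk in the face. Then add nodes $m_1,\dots,m_k$ and *extra edges* for
$$z_\lambda\le m_{j(\lambda)},\qquad m_j\le m_{j+1}\ \ (j<k),\qquad z_\lambda+m_{j(\lambda)-1}\le0\ \ (j(\lambda)\ge2).$$

In both cases, the new constraints imply (7). Conversely, if (7) holds, they are satisfied by setting each new variable to the largest of its lower bounds. These values are $\pm1$ whenever $x$ is.

By Proposition 5, there are $O(\kappa)$ extra edges. Insert them into the embedding arbitrarily. Each increases the total Euler genus by at most two and the number of odd faces by at most two. Thus every component of $Q$ has Euler genus $O(\kappa)$ and $O(\kappa)$ odd faces.

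**Part 4. Nonnegative weights.** The change in $\Phi$, subject to (7), now has the form
$$J(x)=L(x)+\sum_{e\in Q}\zeta_e(y_e),$$
where $x$ includes the auxiliary variables and $L$ is linear. Each $\zeta_e$ is $c_e|y|$, or zero, or the function that is $0$ on a half-line ending at the origin and $\infty$ elsewhere.

Optimality of $f^\circ$ gives $J\ge0$ near the origin. As $J$ is positively homogeneous, $J\ge0$ everywhere. By linear programming duality, we can compute subgradients $\mu_e\in\partial\zeta_e(0)$ such that $L(x)+\sum_e\mu_ey_e=0$ for all $x$. Hence
$$J(x)=\sum_e\big(\zeta_e(y_e)-\mu_ey_e\big),$$
and every summand is nonnegative and positively homogeneous. This has the form (6). Apply Proposition 6 to each component of $Q$. $\square$

## VI. COMPLEXITY RESULTS

### A. Optimal Intentional Controlled Islanding

**Theorem 1.** *Let a connected network of size $n$ with nonnegative rational line costs be given, together with a cellular embedding of Euler genus $\gamma$. Suppose the buses of its $K$ coherent generator groups lie on $r$ faces. A deterministic algorithm finds a minimum cost islanding, or decides that none exists, in time $n^{O(K+r+\gamma)}$ times a polynomial in the encoding length of the costs.*

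*Proof.* Cover faces can be found by enumeration in time $n^{O(r)}$. Enumerate the $n^{O(\kappa)}$ plans and, for each, the gain functions of Proposition 2. Apply Propositions 3 and 7 to each gain function. Whenever they return an integral labeling, test directly whether its lines of positive length form a feasible set. Return the cheapest feasible set found, or report infeasibility if there is none. The running time is as claimed.

Suppose the optimal cost is $d^*$. One enumerated gain function is equivalent to $\varphi^*$. For it, Proposition 1(i) bounds the integral minimum of $\Phi$ by $d^*+|X|<\Lambda/2$. Proposition 3 therefore returns $f^\circ$. By Proposition 4, the integral minimum is attained by a rounding of $f^\circ$, and this rounding has no penalty. Proposition 7 finds a rounding of the same value. By Proposition 1(ii), it gives a feasible set of cost at most $d^*$. $\square$

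**Corollary 1.** *Up to a factor polynomial in the encoding length of the costs:*

*(i) ICI with $t$ generator buses, on a network given with a plane drawing that has $c$ line crossings, is solvable in time $n^{O(t+c)}$.*

*(ii) Under the assumptions of Theorem 1, model (12) of [1] with minimum island size $M\ge1$ is solvable in time $n^{O(KM+r+\gamma)}$.*

*Proof.* For (i), adding a handle at every crossing gives $\gamma\le2c$, and $K,r\le t$. For (ii), enumerate $M$ buses for each island and add them to its group. They lie on at most $KM$ further faces. $\square$

### B. Necessity of the Assumptions

Unless P = NP, neither the bound on the genus nor the bound on the number of faces can be removed. With unrestricted genus, the problem is NP-hard for three generators [3]. With unrestricted $r$, it is NP-hard for two islands in the plane [8]. The exponent must also grow with the number of generators unless FPT = W[1], even for planar networks with one generator per group [5].

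## VII. CONCLUSIONS

Minimum cost islanding with connected coherent groups is polynomially solvable, for arbitrary nonnegative line costs, when the number of islands, the genus and the number of faces containing generators are fixed. After the winding of the island boundaries has been chosen, the problem has a half-integral convex relaxation. The remaining integrality gap can be closed exactly, because Euler's formula leaves room for only a few obstructions to rounding.

This is a complexity result. The constants in the exponent are large, and the algorithm has not been implemented or compared with the formulations of [1]. It does not handle power balance constraints or a minimum island size that grows with the network. For two islands and unit costs in the plane, the randomized algorithm of [11] keeps $r$ out of the exponent of $n$. We leave open whether that is possible for three or more islands.
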